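# LQG Systems on Multitrees: A Short Proof of the Structural Theorem and a Correction to Its Relaxed Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Nayyar and Lessard found sufficient statistics for finite-horizon, output-feedback LQG control on a multitree. Suppose that nodes with no common ancestor have uncorrelated noise, and that nodes with no common descendant have decoupled cost. Then each optimal action can be taken to be linear in the state estimates of the controller and its ancestors, and these estimates obey a Kalman-type recursion. We give a short, self-contained proof. We regress each controller's history on these estimates and show that the residual can be deleted from all present and future control laws without increasing the cost.

The same proof allows a cost coupling between nodes with neither a common ancestor nor a common descendant, provided the noises of all ancestors of one are uncorrelated with those of all ancestors of the other. The original paper also states its control result under a weaker proviso, which involves only the two nodes themselves. A three-node example shows that this version is false. Among the sparsity patterns that it allows, our proof covers exactly those for which the result always holds.

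## 1 Introduction

In a decentralized system, each controller acts on its own record of measurements, and this record grows with time. A structural result identifies a summary of the record that can be used in its place at no cost. Nayyar and Lessard [9] obtained such a result for LQG systems in which dynamics and information travel along the same multitree. Under conditions on the noise and the cost, each node estimates the states of its ancestors and descendants. It then acts linearly on its own estimate and those of its ancestors. In the graph with edges

$$(1,3),\quad (2,3),\quad (2,4),\quad (3,5),$$

for instance, node 4 uses its own estimate of states $\{2,4\}$ and node 2's estimate of states $\{2,3,4,5\}$.

This paper addresses two questions about that result.

- **Q1.** Is there a direct reason why the rest of the record is useless?
- **Q2.** The result is stated under a basic assumption, A2, and also under a relaxed one, A2′. How much of the relaxation is valid?

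The answer to Q1 is orthogonality. The part of a record that is orthogonal to the estimates is also orthogonal to everything that the cost pairs it with. Acting on it therefore only adds noise. Two short lemmas turn this observation into a proof.

For Q2, we introduce an assumption A2\* that lies between A2 and A2′. On multitrees, we prove the control result of [9] under A2\*, and hence under A2. We prove the estimation result under A2′, as originally stated. The only part of the original statements left out is false: every sparsity pattern that satisfies A2′ but not A2\* admits a counterexample to the control result. Throughout, the horizon is finite, controls have finite second moments, and the cost is bounded below. No matrix needs to be invertible.

### 1.1 Prior work

The relevant literature falls into two groups.

1. *Structure of optimal output-feedback controllers.* Ho and Chu [3] showed that partially nested LQG problems have linear optimal strategies, by reducing them to the static teams of Radner [11]. Explicit infinite-horizon solutions are known for two-player, broadcast and chain systems [6, 5, 12]. On a finite horizon, sufficient statistics have been derived by introducing a coordinator who knows the common information. This is done for two players in [7], for multitrees in [9], and for other sharing patterns in [8, 15].

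2. *Direct arguments for discarding information.* The idea of improving a strategy by removing its dependence on irrelevant data goes back to the Rao–Blackwell theorem and to Blackwell's work on memoryless strategies [2]. General notions of sufficiency for teams are developed in [13, 14]. Splitting states and inputs into orthogonal parts, so that a quadratic cost splits too, is used by Lamperski and Lessard [4] for state feedback. Afshari and Mahajan [1] use it for a star with a perfectly observed hub.

Our proof applies ideas from the second group to the problem of [9]. The only earlier proof for multitrees that we know is that of Nayyar and Lessard. (See also their conference paper [10]. All comparisons here, including those about A2′, refer to the text of [9].) That proof is an induction over generations of the graph. At each node, it reduces a coordinator's problem to a six-node centralized problem and applies the classical LQG theorem. Changing a strategy changes the estimates, so it also needs a five-part separation lemma and must carry the estimator equations through the induction.

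We use induction on time instead. Control laws from time $t$ onward cannot affect the estimates at time $t$, so there is no such dependence to track. The proof needs no coordinator, aggregated graph, separation lemma or centralized LQG theorem, and the control and estimation results are proved independently.

The model, most of the notation, and the conclusions of Theorems 1 and 2 come from [9]. The identities in our Lemma 1 and the innovation step in Section 5.2 also appear within the proofs there, and we prove them again. The new ingredients are the deletion argument of Lemma 2 and the characterization in Theorem 3.

### 1.2 Organization

Section 2 sets up the model and Section 3 states the results. Sections 4 and 5 prove the control and estimation results. Section 6 treats Assumption A2′, and Section 7 concludes. The classical reduction to linear strategies is proved in the appendix for completeness.

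## 2 Preliminaries

### 2.1 Basic notation

Random vectors are written in boldface. Subscripts denote time, and $\mathbf y_{a:b}=(\mathbf y_a,\dots,\mathbf y_b)$, which is empty if $b<a$. Superscripts denote nodes. For sets of nodes $\alpha$ and $\beta$, the subvector $\mathbf x^\alpha$ and the submatrix $A^{\alpha\beta}$ list their blocks in increasing order.

We write $\mathbf p\in\operatorname{lin}(\mathbf q_1,\dots,\mathbf q_m)$ if $\mathbf p=\sum_k M_k\mathbf q_k$ for some deterministic matrices $M_k$. We write $\mathbf p\perp\mathbf q$ if $\mathbb E(\mathbf p\mathbf q^{\mathsf T})=0$. For jointly Gaussian vectors with zero mean, $\mathbb E(\mathbf p\mid\mathbf q)$ is the orthogonal projection of $\mathbf p$ onto $\operatorname{lin}(\mathbf q)$, even when covariances are singular.

### 2.2 Graphs

Consider a directed acyclic graph on the nodes $1,\dots,n$. We write $i\to j$ if a directed path, possibly of length zero, leads from $i$ to $j$. Nodes are numbered so that $i\to j$ implies $i\le j$. The *ancestors* and *descendants* of $i$ are

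$$i^\uparrow=\{j:j\to i\},\qquad i^\downarrow=\{j:i\to j\}.$$

Both sets contain $i$. We also write $i^\updownarrow=i^\uparrow\cup i^\downarrow$ and $i^{\downdownarrows}=i^\downarrow\setminus\{i\}$.

The graph is a *multitree* if it has no diamond. This means that if $k\notin j^\updownarrow$, then $j$ and $k$ do not have both a common ancestor and a common descendant.

### 2.3 System model

For $0\le t\le T-1$, the state, input and measurement of node $i$ satisfy

$$\mathbf x^i_{t+1}=\sum_{j\in i^\uparrow}\bigl(A^{ij}_t\mathbf x^j_t+B^{ij}_t\mathbf u^j_t\bigr)+\mathbf w^i_t,\qquad \mathbf y^i_t=\sum_{j\in i^\uparrow}C^{ij}_t\mathbf x^j_t+\mathbf v^i_t. \tag{1}$$

The $(i,j)$ blocks of $A_t,B_t,C_t$ are zero when $j\notin i^\uparrow$. The *primitive* vectors $\mathbf x_0,(\mathbf w_0,\mathbf v_0),\dots,(\mathbf w_{T-1},\mathbf v_{T-1})$ are independent, with

$$\mathbf x_0\sim\mathcal N(0,\Sigma_{\rm init}),\qquad \begin{bmatrix}\mathbf w_t\\ \mathbf v_t\end{bmatrix}\sim\mathcal N\left(0,\begin{bmatrix}W_t&U_t^{\mathsf T}\\ U_t&V_t\end{bmatrix}\right).$$

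Controller $i$ acts on the history of its ancestors:

$$\mathbf u^i_t=f^i_t(\mathbf h^i_t),\qquad \mathbf h^i_t:=\bigl(\mathbf y^{i^\uparrow}_{0:t-1},\,\mathbf u^{i^\uparrow}_{0:t-1}\bigr). \tag{2}$$

A *profile* $f=(f^i_t)$ is a family of measurable control laws that produces square-integrable inputs. It is *linear* if every $f^i_t$ is linear. Its cost is

$$J(f)=\mathbb E\left(\sum_{t=0}^{T-1}\begin{bmatrix}\mathbf x_t\\ \mathbf u_t\end{bmatrix}^{\mathsf T}\begin{bmatrix}Q_t&S_t\\ S_t^{\mathsf T}&R_t\end{bmatrix}\begin{bmatrix}\mathbf x_t\\ \mathbf u_t\end{bmatrix}+\mathbf x_T^{\mathsf T}P_{\rm final}\,\mathbf x_T\right). \tag{3}$$

We assume that $J$ is bounded below. This holds when the weights are positive semidefinite, and it is necessary for an optimal profile to exist.

### 2.4 Assumptions

**Definition 1.** Two distinct nodes $j$ and $k$

- have *decoupled cost* if the $(j,k)$ and $(k,j)$ blocks of $P_{\rm final}$ and of all $Q_t,R_t,S_t$ vanish;
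- have *uncorrelated noise* if the same blocks of $\Sigma_{\rm init}$ and of all $W_t,V_t,U_t$ vanish;
- are *independent* if they have no common ancestor, and every $a\in j^\uparrow$ and $b\in k^\uparrow$ have uncorrelated noise.

The assumption on the graph is the following.

- **(A1)** The graph is a multitree.

There are three versions of the assumption on noise and cost. All three require uncorrelated noise for each pair with a common descendant but no common ancestor. All three also require decoupled cost for each pair with a common ancestor but no common descendant. They differ only for a pair with *neither* a common ancestor *nor* a common descendant.

- **(A2)** Such a pair has decoupled cost and uncorrelated noise.
- **(A2\*)** Such a pair has decoupled cost or is independent.
- **(A2′)** Such a pair has decoupled cost or uncorrelated noise.

Assumptions A1, A2 and A2′ are those of [9]. Since each node is its own ancestor,

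$$\text{A2}\ \Longrightarrow\ \text{A2}^*\ \Longrightarrow\ \text{A2}'.$$

## 3 Main results and examples

**Problem 1.** For the model (1)–(2), find a profile that minimizes (3).

The estimate at node $j$ is

$$\mathbf z^j_t:=\mathbb E\bigl(\mathbf x_t^{j^\updownarrow}\bigm|\mathbf h^j_t\bigr).$$

It is determined by the control laws used before time $t$.

**Theorem 1 (Control result).** *Assume A1 and either A2 or A2\*. Then Problem 1 has an optimal profile in which, for all $i$ and $t$ and some matrices $K^{ij}_t$,*

$$\mathbf u^i_t=\sum_{j\in i^\uparrow}K^{ij}_t\,\mathbf z^j_t. \tag{4}$$

For $k\in j^{\downdownarrows}$, let $E^{k,j}$ be the matrix that converts a vector indexed by $j^\updownarrow$ into one indexed by $k^\updownarrow$. It copies the blocks in $k^\updownarrow\cap j^\updownarrow$ and sets the other blocks to zero.

**Theorem 2 (Estimation result).** *Assume A1 and any one of A2, A2\*, A2′. Under any profile of the form (4), we have $\mathbf z^j_0=0$ and*

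$$\mathbf z^j_{t+1}=A_t^{j^\updownarrow j^\updownarrow}\mathbf z^j_t+B_t^{j^\updownarrow j^\updownarrow}\begin{bmatrix}\mathbf u_t^{j^\uparrow}\\ \{\hat{\mathbf u}^{ij}_t\}_{i\in j^{\downdownarrows}}\end{bmatrix}-L^j_t\bigl(\mathbf y_t^{j^\uparrow}-C_t^{j^\uparrow j^\updownarrow}\mathbf z^j_t\bigr) \tag{5}$$

*for some matrices $L^j_t$. Here $\hat{\mathbf u}^{ij}_t=\mathbb E(\mathbf u^i_t\mid\mathbf h^j_t)$ is given by*

$$\hat{\mathbf u}^{ij}_t=\sum_{a\in j^\uparrow}K^{ia}_t\mathbf z^a_t+\sum_{b\in i^\uparrow\cap j^{\downdownarrows}}K^{ib}_tE^{b,j}\mathbf z^j_t. \tag{6}$$

The columns of $C_t^{j^\uparrow j^\updownarrow}$ indexed by $j^{\downdownarrows}$ vanish, so (5) is the recursion of [9, Theorem 2].

To describe the scope of Theorem 1, define a *pattern* to be a graph together with two lists of pairs of distinct nodes. An instance of Problem 1 on that graph *has the pattern* if the pairs on the first list have decoupled cost and those on the second have uncorrelated noise. Each of our assumptions can be read as a condition on the pattern.

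**Theorem 3 (Scope of the control result).** *Fix a pattern that satisfies A1 and A2′. Every instance with this pattern has an optimal profile of the form (4) if and only if the pattern satisfies A2\*.*

**Example 1** (One node, chains and broadcast graphs). Every pair of nodes has a common ancestor or a common descendant, so A2, A2\* and A2′ coincide.

**Example 2** (No edges). Each node is its own only ancestor, so A2\* and A2′ coincide.

**Example 3** (The five-node graph of Section 1). The only pair with neither a common ancestor nor a common descendant is $\{1,4\}$. The other ancestor of node 4 is node 2, whose noise is already required to be uncorrelated with that of node 1. Again A2\* and A2′ coincide. Theorem 1 thus covers all the examples in [9, Section 3].

**Example 4** (A2′ without A2\*). Take three nodes and the single edge $(1,2)$. Allow correlated noise only between nodes 1 and 3, and coupled cost only between nodes 2 and 3. Then A1 and A2′ hold, but nodes 2 and 3 are not independent. Node 3 can learn about $\mathbf x^2$ and has a reason to use what it learns, yet $\mathbf z^3$ estimates only $\mathbf x^3$. Section 6 gives numerical values for which (4) is strictly suboptimal.

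## 4 Proof preliminaries

### 4.1 Proof outline

We start from a linear optimal profile and fix a time $t$. Each history $\mathbf h^j_t$ splits into a part explained by the estimates of the ancestors of $j$ and an orthogonal residual. We multiply all the residuals by a scalar $\lambda$ in every control law from time $t$ onward. The cost turns out to have no term linear in $\lambda$, so $\lambda=0$ is at least as good as $\lambda=1$. Repeating this for $t=0,\dots,T-1$ gives (4).

### 4.2 Estimates of estimates

Call two nodes *compatible* if they have a common descendant or are independent. In particular, $j$ is compatible with every node of $j^\updownarrow$, including itself. Two facts follow directly from the definitions.

- **(C1)** If $j$ and $k$ are compatible, so are any $a\in j^\uparrow$ and $b\in k^\uparrow$.
- **(C2)** Under A2\*, nodes that are not compatible have decoupled cost.

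Write

$$\Pi^j_t:=\mathbb E(\,\cdot\mid\mathbf h^j_t),\qquad \mathbf s^j_t:=(\mathbf z^a_t)_{a\in j^\uparrow}.$$

In this notation, (4) says that $\mathbf u^i_t\in\operatorname{lin}(\mathbf s^i_t)$.

Under a linear profile, induction on $t$ in (1)–(2) shows that $\mathbf x^j_t$, $\mathbf u^j_t$ and $\mathbf h^j_t$ are linear in the primitive variables at the nodes of $j^\uparrow$. They do not involve $\mathbf w_{t:T-1}$ or $\mathbf v_{t:T-1}$. All signals are then jointly Gaussian with zero mean, and $\Pi^j_t$ is an orthogonal projection. Since $\mathbf h^a_t$ is part of $\mathbf h^j_t$ for $a\in j^\uparrow$, we also have $\mathbf s^j_t\in\operatorname{lin}(\mathbf h^j_t)$.

**Lemma 1.** *Assume A1 and A2′, fix a linear profile, and let $j$ and $k$ be compatible.*

*(a) If $k\notin j^\updownarrow$, then $\Pi^j_t\mathbf x^k_t$, $\Pi^j_t\mathbf u^k_t$ and $\Pi^j_t\mathbf z^k_t$ are zero.*

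*(b) If $k\in j^\uparrow$, then $\Pi^j_t\mathbf z^k_t=\mathbf z^k_t$. If $k\in j^{\downdownarrows}$, then $\Pi^j_t\mathbf z^k_t=E^{k,j}\mathbf z^j_t$.*

*(c) In all cases, $\Pi^j_t\mathbf x^k_t$ and $\Pi^j_t\mathbf z^k_t$ belong to $\operatorname{lin}(\mathbf s^j_t)$.*

**Proof.** (a) We first show that $j$ and $k$ are independent. By compatibility, we may suppose that they have a common descendant. By A1 they then have no common ancestor. So any $a\in j^\uparrow$ and $b\in k^\uparrow$ have a common descendant and no common ancestor, and A2′ gives them uncorrelated noise. This proves independence. The primitive variables that generate $\mathbf x^k_t,\mathbf u^k_t,\mathbf z^k_t$ are therefore orthogonal to those that generate $\mathbf h^j_t$.

(b) If $k\in j^\uparrow$, then $\mathbf z^k_t$ is a function of $\mathbf h^j_t$. If $k\in j^{\downdownarrows}$, the tower property gives $\Pi^j_t\mathbf z^k_t=\Pi^j_t\mathbf x_t^{k^\updownarrow}$. Each $b\in k^\updownarrow$ shares a descendant with $j$, namely $k$ or $b$. By (a), $\Pi^j_t\mathbf x^b_t$ is zero unless $b\in j^\updownarrow$, and in that case it is block $b$ of $\mathbf z^j_t$.

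(c) If $k\in j^\updownarrow$, then $\Pi^j_t\mathbf x^k_t$ is a block of $\mathbf z^j_t$. Parts (a) and (b) cover everything else. ∎

## 5 Proof of main results

### 5.1 Deleting the residuals: proof of Theorem 1

**Lemma 2.** *Assume A1 and A2\*. Let $f$ be a linear profile and let $0\le t\le T-1$. There is a linear profile that agrees with $f$ before time $t$, costs no more than $f$, and satisfies $\mathbf u^i_t\in\operatorname{lin}(\mathbf s^i_t)$ for every $i$.*

**Proof.** *Step 1: the residuals.* Under $f$, define

$$\mathbf r^j:=\mathbf h^j_t-\mathbb E(\mathbf h^j_t\mid\mathbf s^j_t).$$

Then $\mathbf r^j\in\operatorname{lin}(\mathbf h^j_t)$, $\ \mathbf r^j\perp\mathbf s^j_t$, and $\mathbf h^j_t\in\operatorname{lin}(\mathbf s^j_t,\mathbf r^j)$. We claim that

$$\mathbf r^j\perp\bigl(\mathbf x^k_t,\ \mathbf z^k_t,\ \mathbf w_{t:T-1},\ \mathbf v_{t:T-1}\bigr)\qquad\text{whenever $j$ and $k$ are compatible.} \tag{7}$$

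Let $\mathbf p$ be the vector on the right. Its noise components are independent of $\mathbf h^j_t$, so Lemma 1(c) gives $\Pi^j_t\mathbf p\in\operatorname{lin}(\mathbf s^j_t)$. Since $\mathbf r^j$ is a function of $\mathbf h^j_t$,

$$\mathbb E\bigl(\mathbf r^j\mathbf p^{\mathsf T}\bigr)=\mathbb E\bigl(\mathbf r^j(\Pi^j_t\mathbf p)^{\mathsf T}\bigr)=0.$$

*Step 2: scaling the residuals.* For $\tau\ge t$, the history $\mathbf h^i_\tau$ consists of $\mathbf h^i_t$ and the data gathered since. Hence there are matrices $F^i_\tau,G^i_\tau,H^i_\tau$ such that the laws of $f$ read

$$\mathbf u^i_\tau=F^i_\tau\mathbf s^i_t+\lambda\,G^i_\tau\mathbf r^i+H^i_\tau\begin{bmatrix}\mathbf y^{i^\uparrow}_{t:\tau-1}\\ \mathbf u^{i^\uparrow}_{t:\tau-1}\end{bmatrix},\qquad t\le\tau\le T-1, \tag{8}$$

with $\lambda=1$. For any real $\lambda$, let $f_\lambda$ follow $f$ before time $t$ and follow (8) from then on. This is a linear profile, because $\mathbf s^i_t$ and $\mathbf r^i$ are fixed linear functions of $\mathbf h^i_t$. The laws before time $t$ are unchanged, so $\mathbf x_t$, $\mathbf z^i_t$ and $\mathbf r^i$ do not depend on $\lambda$.

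The equations (1) and (8) for node $i$ are linear and involve only nodes of $i^\uparrow$. By induction on $\tau\ge t$, each signal $\mathbf q\in\{\mathbf x^i_\tau,\mathbf u^i_\tau,\mathbf y^i_\tau\}$ under $f_\lambda$ therefore equals $\bar{\mathbf q}+\lambda\tilde{\mathbf q}$, where $\bar{\mathbf q}$ and $\tilde{\mathbf q}$ do not depend on $\lambda$ and

$$\bar{\mathbf q}\in\operatorname{lin}\bigl(\{\mathbf x^a_t,\mathbf z^a_t\}_{a\in i^\uparrow},\ \mathbf w_{t:T-1},\ \mathbf v_{t:T-1}\bigr),\qquad \tilde{\mathbf q}\in\operatorname{lin}\bigl(\{\mathbf r^a\}_{a\in i^\uparrow}\bigr). \tag{9}$$

*Step 3: the cost.* It follows that $J(f_\lambda)$ is a polynomial in $\lambda$ of degree at most two. Its linear coefficient is a sum of terms $\mathbb E(\tilde{\mathbf q}^{\mathsf T}X\bar{\mathbf p})$. In each term, $\mathbf q$ is a state or input at some node $i$, $\mathbf p$ is a state or input at some node $k$, and $X$ is the block of the weight in (3) that links them.

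If $i$ and $k$ are not compatible, then $X=0$ by (C2). If they are compatible, then every ancestor of $i$ is compatible with every ancestor of $k$ by (C1), so (7) and (9) give $\tilde{\mathbf q}\perp\bar{\mathbf p}$. Each term thus vanishes, and

$$J(f_\lambda)=J(f_0)+c\lambda^2$$

for some constant $c$. Since $J$ is bounded below, $c\ge0$. Hence $J(f_0)\le J(f_1)=J(f)$. Under $f_0$, equation (8) at $\tau=t$ reads $\mathbf u^i_t=F^i_t\mathbf s^i_t$, as required. ∎

**Proof of Theorem 1.** Since A2 implies A2\*, we may assume A2\*. Take a linear optimal profile (Appendix A) and apply Lemma 2 for $t=0,1,\dots,T-1$ in turn. Each step preserves linearity and optimality. Step $t$ achieves $\mathbf u^i_t\in\operatorname{lin}(\mathbf s^i_t)$ for all $i$. Later steps leave the laws at times $0,\dots,t$ unchanged, so they alter neither $\mathbf u^i_t$ nor $\mathbf s^i_t$. The final profile satisfies (4) at every time. ∎

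### 5.2 Updating the estimates: proof of Theorem 2

It suffices to assume A2′. A profile of the form (4) is linear by induction on $t$: if the laws before time $t$ are linear, then $\mathbf s^i_t\in\operatorname{lin}(\mathbf h^i_t)$. Since $\mathbf h^j_0$ is empty, $\mathbf z^j_0=0$.

The history $\mathbf h^j_{t+1}$ adds $\mathbf u^{j^\uparrow}_t$ and $\mathbf y^{j^\uparrow}_t$ to $\mathbf h^j_t$. The first of these already lies in $\operatorname{lin}(\mathbf h^j_t)$. The second contributes the innovation

$$\boldsymbol\nu:=\mathbf y^{j^\uparrow}_t-\Pi^j_t\mathbf y^{j^\uparrow}_t=\mathbf y^{j^\uparrow}_t-C_t^{j^\uparrow j^\updownarrow}\mathbf z^j_t,$$

which is orthogonal to $\mathbf h^j_t$. Projecting onto $\operatorname{lin}(\mathbf h^j_t)$ and $\operatorname{lin}(\boldsymbol\nu)$ separately gives, for some matrix $L^j_t$,

$$\mathbf z^j_{t+1}=\Pi^j_t\mathbf x^{j^\updownarrow}_{t+1}-L^j_t\boldsymbol\nu. \tag{10}$$

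Now apply $\Pi^j_t$ to the state equation of a node $i\in j^\updownarrow$. By (C1), every ancestor of $i$ is compatible with $j$. Lemma 1(a) removes the ancestors outside $j^\updownarrow$, and $\Pi^j_t\mathbf w_t=0$. Thus

$$\Pi^j_t\mathbf x^{j^\updownarrow}_{t+1}=A_t^{j^\updownarrow j^\updownarrow}\mathbf z^j_t+B_t^{j^\updownarrow j^\updownarrow}\,\Pi^j_t\mathbf u_t^{j^\updownarrow}. \tag{11}$$

For $i\in j^\uparrow$, we have $\Pi^j_t\mathbf u^i_t=\mathbf u^i_t$. For $i\in j^{\downdownarrows}$, applying Lemma 1(a) and (b) to the terms of (4) shows that $\Pi^j_t\mathbf u^i_t$ is given by (6). Substituting (11) into (10) yields (5). ∎

## 6 Assumption A2′: proof of Theorem 3

If a pattern satisfies A2\*, so does every instance with that pattern, and Theorem 1 applies.

Suppose instead that the pattern satisfies A2′ but not A2\*. Then there are nodes $i$ and $k$ with no common ancestor whose costs may be coupled, and ancestors $a\in i^\uparrow$ and $b\in k^\uparrow$ whose noises may be correlated. Necessarily $a\ne b$.

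Let all signals be scalar at each node, let $T=2$, and let $e_1,\dots,e_n$ be the standard basis vectors. At both times, take

$$A=e_ke_b^{\mathsf T},\qquad B=U=0,\qquad C=W=V=I,$$

and let $\Sigma_{\rm init}=I+\tfrac12(e_ae_b^{\mathsf T}+e_be_a^{\mathsf T})$. The matrix $A$ is allowed because $b\to k$. Set $P_{\rm final}=0$ and use the stage cost

$$(\mathbf u^i_t-\mathbf x^k_t)^2+\sum_{m\ne i}(\mathbf u^m_t)^2.$$

Only $\{i,k\}$ has coupled cost and only $\{a,b\}$ has correlated noise, so this instance has the given pattern. The cost is nonnegative, $R=I$, and the primitive covariances are positive definite.

Let $j\in i^\uparrow$. Then $k\notin j^\updownarrow$, since otherwise $j$ or $k$ would be a common ancestor of $i$ and $k$. Hence $\mathbf x_1^{j^\updownarrow}=\mathbf w_0^{j^\updownarrow}$, which is independent of $\mathbf h^j_1$. It follows that $\mathbf z^j_0=\mathbf z^j_1=0$. Every profile of the form (4) therefore has $\mathbf u^i_0=\mathbf u^i_1=0$. Since $\mathbf x^k_1=\mathbf x^b_0+\mathbf w^k_0$, such a profile costs at least

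$$\mathbb E\bigl((\mathbf x^k_0)^2\bigr)+\mathbb E\bigl((\mathbf x^k_1)^2\bigr)=1+2=3.$$

However, at time 1 controller $i$ knows $\mathbf y^a_0=\mathbf x^a_0+\mathbf v^a_0$. This measurement has variance $2$, and its covariance with $\mathbf x^k_1$ is $\tfrac12$. Choosing $\mathbf u^i_1=\mathbf y^a_0/4$ and setting all other inputs to zero costs

$$1+\Bigl(2-2\cdot\tfrac14\cdot\tfrac12+\tfrac1{16}\cdot2\Bigr)=\tfrac{23}{8}<3.$$

So no profile of the form (4) is optimal. ∎

**Remark.** Example 4 is the case $i=a=3$, $k=2$, $b=1$, and it contradicts the A2′ case of [9, Theorem 1]. The argument in [9, Section 6] places node 2 in an aggregate whose state, as estimated by node 3, needs to be zero. Uncorrelated noise between nodes 2 and 3 does not ensure this, because node 2 inherits noise from node 1. Here $\mathbb E(\mathbf x^2_1\mid\mathbf h^3_1)=\mathbf y^3_0/4$.

## 7 Concluding remarks

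The proof gives each hypothesis one role. The graph and noise conditions make a node's estimate of any compatible node's state or estimate a function of the estimates it already holds (Lemma 1). The cost condition ensures that only compatible nodes are multiplied together in the objective (Step 3 of Lemma 2).

Like the theorems of [9], our results assert that the gains $K^{ij}_t$ and $L^j_t$ exist without computing them. The induction in [9] also records which control gains each $L^j_t$ depends on. That information is not part of either theorem, and our argument does not need it.

## Appendix A. Existence of a linear optimal profile

The following fact is classical [3, 11]. We prove it to confirm that it needs no invertibility assumption.

**Proposition.** *If $J$ is bounded below, then Problem 1 has a linear optimal profile.*

**Proof.** Let $\boldsymbol\eta$ be the measurement process that (1) produces with zero input, and put $\mathbf g^j_t:=\boldsymbol\eta^{j^\uparrow}_{0:t-1}$. By superposition, $\mathbf y^j_t-\boldsymbol\eta^j_t$ is a fixed linear function of $\mathbf u^{j^\uparrow}_{0:t-1}$. So $\mathbf g^j_t$ is a fixed linear function of $\mathbf h^j_t$. Conversely, under any profile, induction on $t$ shows that $\mathbf h^j_t$ is a function of $\mathbf g^j_t$. The attainable input processes are thus exactly those in which each $\mathbf u^j_t$ is a square-integrable function of $\mathbf g^j_t$. Those with every $\mathbf u^j_t\in\operatorname{lin}(\mathbf g^j_t)$ are attained by linear profiles. We now regard $J$ as a function of the input process.

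Given an attainable $\mathbf u$, let $\bar{\mathbf u}^j_t$ be the orthogonal projection of $\mathbf u^j_t$ onto $\operatorname{lin}(\mathbf g^j_t)$, and put $\tilde{\mathbf u}=\mathbf u-\bar{\mathbf u}$. If $\mathbf p$ is linear in the primitive variables, then $\mathbb E(\mathbf p\mid\mathbf g^j_t)\in\operatorname{lin}(\mathbf g^j_t)$. Therefore

$$\mathbb E\bigl(\tilde{\mathbf u}^j_t\,\mathbf p^{\mathsf T}\bigr)=\mathbb E\bigl(\tilde{\mathbf u}^j_t\,\mathbb E(\mathbf p\mid\mathbf g^j_t)^{\mathsf T}\bigr)=0.$$

The attainable input $\bar{\mathbf u}+\lambda\tilde{\mathbf u}$ produces a state $\bar{\mathbf x}+\lambda\tilde{\mathbf x}$, where $(\bar{\mathbf x},\bar{\mathbf u})$ is linear in the primitive variables and $\tilde{\mathbf x}$ is linear in $\tilde{\mathbf u}$. The cross terms in the cost vanish, so this input costs $J(\bar{\mathbf u})+c\lambda^2$. Boundedness below forces $c\ge0$, and hence $J(\bar{\mathbf u})\le J(\mathbf u)$.

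It therefore suffices to minimize over inputs $\mathbf u^j_t=M^j_t\mathbf g^j_t$. For these, $J$ is a polynomial of degree at most two in the finitely many entries of the matrices $M^j_t$. Such a polynomial attains its minimum if it is bounded below. ∎

## References

[1] M. Afshari and A. Mahajan. Decentralized linear quadratic systems with major and minor agents and non-Gaussian noise. arXiv:2004.11856, 2020.

[2] D. Blackwell. Memoryless strategies in finite-stage dynamic programming. *Annals of Mathematical Statistics*, 35(2):863–865, 1964.

[3] Y.-C. Ho and K.-C. Chu. Team decision theory and information structures in optimal control problems—Part I. *IEEE Transactions on Automatic Control*, 17(1):15–22, 1972.

[4] A. Lamperski and L. Lessard. Optimal decentralized state-feedback control with sparsity and delays. *Automatica*, 58:143–151, 2015.

[5] L. Lessard. Decentralized LQG control of systems with a broadcast architecture. In *IEEE Conference on Decision and Control*, pages 6241–6246, 2012.

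[6] L. Lessard and S. Lall. Optimal control of two-player systems with output feedback. *IEEE Transactions on Automatic Control*, 60(8):2129–2144, 2015.

[7] L. Lessard and A. Nayyar. Structural results and explicit solution for two-player LQG systems on a finite time horizon. arXiv:1303.3256, 2013.

[8] A. Mahajan and A. Nayyar. Sufficient statistics for linear control strategies in decentralized systems with partial history sharing. arXiv:1403.2739, 2014.

[9] A. Nayyar and L. Lessard. Optimal control for LQG systems on graphs—Part I: Structural results. arXiv:1408.2551, 2014.

[10] A. Nayyar and L. Lessard. Structural results for partially nested LQG systems over graphs. In *American Control Conference*, 2015.

[11] R. Radner. Team decision problems. *Annals of Mathematical Statistics*, 33(3):857–881, 1962.

[12] T. Tanaka and P. A. Parrilo. Optimal output feedback architecture for triangular LQG problems. In *American Control Conference*, pages 5730–5735, 2014.

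[13] H. Tavafoghi, Y. Ouyang, and D. Teneketzis. A unified approach to dynamic decision problems with asymmetric information—Part I: Non-strategic agents. arXiv:1812.01130, 2018.

[14] J. Wu. *Sufficient Statistics for Team Decision Problems*. PhD thesis, Stanford University.

[15] H. You and K. Zhang. Joint communication-control strategy optimization with partially nested information structures: The linear-quadratic case. arXiv:2608.13535, 2026.
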